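\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}

\title{Decentralized Relaxed Smooth Optimization:\\
A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$(L_0,L_1)$-smoothness lets the curvature of a loss grow with its gradient. The main theorem of Jiang, Balu and Sarkar states that, for convex losses of this kind, clipped decentralized gradient descent (DGD) has the same complexity as its centralized version. This theorem cannot be proved at full strength, because it is false: on a two-agent quadratic problem the method stalls away from the optimum after one step. We prove a corrected, weaker bound under the same assumptions on the problem. With lazy mixing and a smaller cap on the step size, the last iterate is $\epsilon$-optimal after $\mathcal{O}(\epsilon^{-3/2})$ iterations, or $\mathcal{O}(\epsilon^{-1})$ if the agents share a minimizer. The proof is elementary and assumes neither bounded gradients nor uniformly bounded gradient dissimilarity. For identical agents with a common start, we recover the original bound in a few lines.
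\end{abstract}

\section{Introduction}

We consider $N$ agents that communicate over a graph in order to solve
\begin{equation}\label{eq:problem}
F^*:=\min_{x\in\mathbb{R}^d}F(x),\qquad F(x):=\frac1N\sum_{i=1}^Nf^i(x),
\end{equation}
where only agent $i$ knows the $(L_0,L_1)$-smooth loss $f^i$. Let $x^*$ be a minimizer and $\bar x_k$ the mean of the agents' iterates, and put $R:=\|\bar x_0-x^*\|$ and $F_0:=F(\bar x_0)-F^*$. Jiang, Balu and Sarkar~\cite[Theorem~1]{jiang} study DGD with a clipped step size. For convex, twice continuously differentiable losses they claim that
\begin{equation}\label{eq:claim}
F(\bar x_K)-F^*\le\epsilon\quad\text{whenever}\quad
K\ge10\max\Big\{L_1R\ln\frac{F_0}{\epsilon},\ \frac{L_0R^2}{\epsilon}\Big\}.
\end{equation}
Our aim was a simpler proof of this statement. \emph{The statement is false, so we fall short of that aim.} We refute it and give a short proof of a corrected statement. Table~\ref{tab} compares the bounds.

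\begin{table}[ht]
\centering
\caption{Deterministic convex complexity bounds, up to absolute constants.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Ref. & Setting & Iterate & Complexity\\
\midrule
\cite{jiang} (false) & general & last & $\frac{L_0R^2}{\epsilon}+L_1R\ln\frac{F_0}{\epsilon}$\\[3pt]
\cite{vankov,lobanov}, Theorem~\ref{thm:same} & one loss, one start & last & $\frac{L_0R^2}{\epsilon}+L_1R\ln\frac{F_0}{\epsilon}$\\[3pt]
\cite{gorbunov} & $N=1$ & last & $\frac{L_0R^2}{\epsilon}+L_1^2R^2$\\[3pt]
\cite{koloskova} & $L_1=0$ & time average & $\frac{R^2}{\gamma}\big(\frac{L_0}{\epsilon}+\frac{\zeta\sqrt{L_0}}{\epsilon^{3/2}}\big)$\\[3pt]
\textbf{Corollary~\ref{cor}} & general & last & $\frac{R^2}{\gamma}\big(\frac{L}{\epsilon}+\frac{\zeta\sqrt{L}}{\epsilon^{3/2}}+NL_1^2\big)$\\
\bottomrule
\end{tabular}

\smallskip
{\small $\gamma$: spectral gap; $\zeta$: size of the local gradients at $x^*$; $L=L_0+\sqrt NL_1\zeta$.\\ All rows are written for a common starting point.}
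\end{table}

\noindent\textbf{Contributions.}
1) We give a counterexample to Eq.~\ref{eq:claim} that can be checked by hand (Theorem~\ref{thm:false}). No method that works in the span of the local gradients attains that bound (Proposition~\ref{prop:span}), and clipped DGD misses it even when the losses share a minimizer (Proposition~\ref{prop:valley}). The other three theorems of~\cite{jiang} also fail as stated.
2) We prove a corrected last-iterate bound for arbitrary convex $(L_0,L_1)$-smooth losses and arbitrary starting points (Theorem~\ref{thm:main} and Corollary~\ref{cor}).
3) We give a short proof of Eq.~\ref{eq:claim}, with its constant, for identical agents (Theorem~\ref{thm:same}). This case amounts to the known centralized result.

\medskip\noindent\textbf{Significance.}
The usual analysis of DGD couples a recursion for the mean with a recursion for the consensus error. Under relaxed smoothness the coefficients of both depend on the trajectory. We use neither recursion. We measure distance to a point slightly displaced from $x^*$ and track one energy. While the energy is large, the squared distance drops by a fixed amount. Once it is small, clipping is inactive and the energy stays small.

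\section{Related Work}

\textbf{$(L_0,L_1)$-smooth optimization.}
The condition is due to Zhang et al.~\cite{zhang}, and the first-order form used here comes from~\cite{bzhang}. For one agent, the step size of~\cite{jiang} and the bound in Eq.~\ref{eq:claim} are those of Vankov et al.~\cite{vankov}; see also~\cite{lobanov}. Gorbunov et al.~\cite{gorbunov} charge each large-gradient step to a drop of order $1/L_1^2$ in the squared distance, an idea that we use in Lemma~\ref{lem:large}. The estimates in Lemma~\ref{lem:basic} are standard, and versions appear in~\cite{bzhang,gaash,everest}.

An average of $(L_0,L_1)$-smooth functions need not be $(L_0,L_1)$-smooth, as Luo et al.~\cite[Proposition~3]{luo} show with two exponentials. Proposition~\ref{prop:span} combines their example with Nesterov's chain construction~\cite{nesterov}. The oracle complexity of such sums is studied in~\cite{everest,liang}, and we claim no priority for that proposition.

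\medskip\noindent\textbf{Decentralized $L_0$-smooth optimization.}
DGD with a constant step is known to be biased~\cite{yuan,zeng}, and Theorem~\ref{thm:false} is an explicit instance of this fact. From the same works we take the view of DGD as gradient descent on a penalized objective. Our displacement of $x^*$ is the familiar first-order disagreement of the DGD limit; see~\cite{versini}. Koloskova et al.~\cite{koloskova} measure heterogeneity at $x^*$ and obtain the $\epsilon^{-3/2}$ term for time averages. At $L_1=0$, Corollary~\ref{cor} gives their noiseless rate for the last iterate.

\medskip\noindent\textbf{Decentralized $(L_0,L_1)$-smooth optimization.}
Luo et al.~\cite{luo} and Bo and Wang~\cite{bo} prove nonconvex guarantees for gradient tracking methods, under dissimilarity conditions imposed at every point. Both note that the step sizes of~\cite{jiang} require the network average. We know of no earlier refutation of Eq.~\ref{eq:claim}, and of no other proof of a convex bound for this method with heterogeneous losses and $L_1>0$.

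\section{Preliminaries and Problem Formulation}

We keep the two assumptions of~\cite{jiang}, assume as they do that $x^*$ exists, and read $1/0$ as $\infty$.

\medskip\noindent\textbf{Graph Theory.}
The agents average their neighbors' iterates with weights $\Pi=(\pi_{ij})$.
\begin{assumption}\label{as:mix}
$\Pi$ is symmetric and doubly stochastic. For some $\rho\in(0,1)$, its eigenvalues on the vectors with zero sum lie in $[-\sqrt\rho,\sqrt\rho]$. We write $\gamma:=1-\sqrt\rho$.
\end{assumption}

\noindent\textbf{$(L_0,L_1)$-smoothness.}
Fix $L_0>0$ and $L_1\ge0$.
\begin{assumption}\label{as:smooth}
Each $f^i$ is $(L_0,L_1)$-smooth: it is differentiable, and
\[
\|\nabla f^i(y)-\nabla f^i(x)\|\le(L_0+L_1\|\nabla f^i(x)\|)\|y-x\|\qquad\text{if }\|y-x\|\le1/L_1 .
\]
\end{assumption}

\noindent\textbf{Heterogeneity.}
Let $x_0^i$ be the starting point of agent $i$. Choose $\zeta\ge0$ and define $L$ and $\hat R$ so that
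\[
\frac1N\sum_i\|\nabla f^i(x^*)\|^2\le\zeta^2,\qquad
L:=L_0+\sqrt NL_1\zeta,\qquad
\hat R^2:=\frac1N\sum_i\|x^i_0-x^*\|^2 .
\]
Such a $\zeta$ always exists, so this is not a further assumption. For a common starting point, $\hat R=R$.

\section{Deterministic Setting}\label{sec:det}

Algorithm~\ref{alg} is the method of~\cite{jiang} with the cap $\eta$ on the step size left free. Their choice is $\eta=1/(2L_0)$. All proofs are in the appendix.

\begin{algorithm}[ht]
\caption{Clipped DGD with cap $\eta$}\label{alg}
\begin{algorithmic}
\Require $\Pi$, $K$, $\eta$, $L_1$, starting points $x_0^1,\dots,x_0^N$
\For{$k=0,\dots,K-1$}
\State $G_k=\max_i\max\{\|\nabla f^i(x^i_k)\|,\|\nabla f^i(\bar x_k)\|\}$ \Comment{$\bar x_k=\frac1N\sum_ix_k^i$}
\State $\alpha_k=\min\{\eta,\ 1/(3L_1G_k)\}$
\State $x^i_{k+1}=\sum_j\pi_{ij}x^j_k-\alpha_k\nabla f^i(x^i_k)$ for every agent $i$
\EndFor
\end{algorithmic}
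\end{algorithm}

Besides Eq.~\ref{eq:claim}, it is claimed in~\cite[Theorem~2]{jiang} that, without convexity,
\begin{equation}\label{eq:claim2}
\min_{0\le k\le K}\|\nabla F(\bar x_k)\|\le\epsilon\quad\text{whenever}\quad
K+1\ge10\max\Big\{\frac{L_1F_0}{\epsilon},\ \frac{L_0F_0}{\epsilon^2}\Big\}.
\end{equation}
One example refutes both claims.

\begin{theorem}[Counterexample, deterministic]\label{thm:false}
Let $N=2$, $d=1$, $L_0=1$, $L_1=1/12$, and
\[
f^1(x)=\tfrac12x^2+4x,\qquad f^2(x)=-4x,\qquad
\Pi=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad x^1_0=x^2_0=4 .
\]
The losses are convex and Assumptions~\ref{as:mix} and~\ref{as:smooth} hold. Yet Algorithm~\ref{alg} with $\eta=1/(2L_0)$ has $F(\bar x_k)-F^*\ge9/4$ and $|F'(\bar x_k)|\ge3/2$ for every $k$. Hence Eqs.~\ref{eq:claim} and~\ref{eq:claim2} fail for $\epsilon=1$.
\end{theorem}

The argument of~\cite{jiang} breaks at its Lemma~2, which asserts that \emph{every} local loss decreases along $\bar x_k$. Its proof treats $\bar x_{k+1}$ as a gradient step for a single $f^i$, whereas the mean moves along the average of all local gradients. In our example $f^2(\bar x_k)$ rises from $-16$ to $-12$ in the first step.

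Changing the algorithm does not rescue the bound. A \emph{span method} starts at $0$. In each round it evaluates any local gradients at any points it holds, and then forms any linear combinations of the gradients seen so far. Communication is free. Algorithm~\ref{alg} started at $0$ is a span method, whatever its step sizes.

\begin{proposition}\label{prop:span}
For every even $d$ there are four convex losses satisfying Assumption~\ref{as:smooth} and an $\epsilon\in(0,F_0]$ such that the threshold in Eq.~\ref{eq:claim} is at most $10\ln(4d)$, while every span method needs at least $d/2$ rounds to reach accuracy $\epsilon$.
\end{proposition}

Nor is it enough for Algorithm~\ref{alg} that the losses share a minimizer.

\begin{proposition}\label{prop:valley}
Let $N\ge2$, let $R$ be sufficiently large, and put $T=\ln(NR^2)$. There are convex $(1,1)$-smooth losses with $\zeta=0$, a common start at distance $R$ from $x^*$, and an $\epsilon\in[R^2/2,F_0]$ with the following property. The threshold in Eq.~\ref{eq:claim} is at most $10R(T+1)$, while Algorithm~\ref{alg} needs at least $3NR^2/(32T)$ iterations for every $\Pi$ and $\eta$.
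\end{proposition}

Our positive results use smoothness through the following estimates.

\begin{lemma}\label{lem:basic}
Let $h$ be $(L,L_1)$-smooth for some $L>0$, and put $\ell(x):=L+L_1\|\nabla h(x)\|$. If $\|y-x\|\le1/L_1$, then
\begin{equation}\label{eq:descent}
h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac12\ell(x)\|y-x\|^2 .
\end{equation}
If also $h\ge0$ everywhere, then
\[
\textup{(a)}\ \|\nabla h(x)\|^2\le2\ell(x)h(x),\quad
\textup{(b)}\ \ell(x)\le2L+2L_1^2h(x),\quad
\textup{(c)}\ h(y)\le4h(x)+2L\|y-x\|^2 .
\]
\end{lemma}

When the agents never disagree, Eq.~\ref{eq:descent} already gives the claimed bounds. The method is then centralized, and the result is due to Vankov et al.~\cite[Theorems~3.1 and~3.2]{vankov}.

\begin{theorem}[Identical agents, deterministic]\label{thm:same}
Under Assumptions~\ref{as:mix} and~\ref{as:smooth}, suppose that all agents have the same loss and the same starting point. Let $\eta=1/(2L_0)$ and $\epsilon>0$. Then Eq.~\ref{eq:claim2} holds, and so does Eq.~\ref{eq:claim} if the loss is convex.
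\end{theorem}

We now allow different losses. For Lemmas~\ref{lem:small} and~\ref{lem:large}, suppose that Assumptions~\ref{as:mix} and~\ref{as:smooth} hold, each $f^i$ is convex, $\Pi\succeq0$, $\epsilon>0$, and
\begin{equation}\label{eq:eta}
0<\eta\le\frac{\gamma}{100}\min\Big\{\frac1L,\ \frac1\zeta\sqrt{\frac\epsilon L}\Big\}.
\end{equation}
Bold letters denote stacked vectors $\bx=(x^1,\dots,x^N)\in\mathbb{R}^{Nd}$, and $\bar\bx$ repeats the mean of the blocks $N$ times. Subtract from each loss its tangent at $x^*$:
\[
h^i(x):=f^i(x)-f^i(x^*)-\langle\nabla f^i(x^*),x-x^*\rangle\ge0,\qquad H(\bx):=\sum_ih^i(x^i).
\]
Let $B:=(I-\Pi)\otimes I_d$ and $\|\by\|_B^2:=\langle\by,B\by\rangle$. The blocks of $\bg^*:=(\nabla f^i(x^*))_i$ sum to zero. Hence $H(\bar\bx)=N(F(\bar x)-F^*)$, and there is a unique $\bw$ with $\bar\bw=0$ and $B\bw=-\eta\bg^*$. Define the displaced optimum, the error and the energy by
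\[
\bu:=(x^*,\dots,x^*)+\bw,\qquad \by_k:=\bx_k-\bu,\qquad
E_k:=2\alpha_kH(\bx_k)+\|\by_k\|_B^2 .
\]
The update $\bx_{k+1}=\bx_k-B\bx_k-\alpha_k(\nabla H(\bx_k)+\bg^*)$ becomes
\begin{equation}\label{eq:update}
\by_{k+1}=\by_k-B(\by_k+\theta_k\bw)-\alpha_k\nabla H(\bx_k),\qquad\theta_k:=1-\alpha_k/\eta\in[0,1).
\end{equation}
This is the purpose of the displacement: in an unclipped step $\theta_k=0$, and $\bg^*$ drops out of the recursion. The next two lemmas treat small and large energy.

\begin{lemma}\label{lem:small}
If $L_1^2E_k\le\gamma/20$, then $\alpha_k=\eta$, $E_{k+1}\le E_k$, and
$F(\bar x_k)-F^*\le\frac{3E_k}{N\eta}+\frac\epsilon4$.
\end{lemma}

\begin{lemma}\label{lem:large}
Let $\omega:=\min\{N\eta\epsilon/4,\ \gamma/(20L_1^2)\}$. If $E_k>\omega$, then $\|\by_{k+1}\|^2\le\|\by_k\|^2-\omega/12$.
\end{lemma}

The energy must therefore fall to $\omega$ or below, and it then stays there. This gives the main result.

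\begin{theorem}[Convex, deterministic]\label{thm:main}
Under Assumptions~\ref{as:mix} and~\ref{as:smooth}, let each $f^i$ be convex and $\Pi\succeq0$. Let $0<\epsilon\le F_0$ and let $\eta$ satisfy Eq.~\ref{eq:eta}. From any starting points, Algorithm~\ref{alg} has $F(\bar x_K)-F^*\le\epsilon$ for every
\[
K\ge\max\Big\{\frac{52\hat R^2}{\eta\epsilon},\ \frac{260NL_1^2\hat R^2}{\gamma}\Big\}.
\]
\end{theorem}

Any $\Pi$ in Assumption~\ref{as:mix} can be replaced by $(I+\Pi)/2$. This matrix uses the same graph, is positive semidefinite, and satisfies Assumption~\ref{as:mix} with gap $\gamma/2$. Taking the largest admissible cap gives the following.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:mix} and~\ref{as:smooth}, let each $f^i$ be convex and $0<\epsilon\le F_0$. Run Algorithm~\ref{alg} with the matrix $(I+\Pi)/2$ and with $\eta$ equal to half the upper bound in Eq.~\ref{eq:eta}. Then $F(\bar x_K)-F^*\le\epsilon$ for all $K$ beyond
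\[
\mathcal{O}\Big(\frac{\hat R^2}{1-\sqrt\rho}\Big(\frac L\epsilon+\frac{\zeta\sqrt L}{\epsilon^{3/2}}+NL_1^2\Big)\Big),
\]
where the implied constant is absolute.
\end{corollary}

The examples explain the main differences from Eq.~\ref{eq:claim}. First, the cap must be $\mathcal{O}(\sqrt\epsilon)$ in general. For the losses and matrix of Theorem~\ref{thm:false} and any $\eta\le1/2$, the point $(x^1,x^2)=(0,12\eta)$ is fixed and has gap $9\eta^2$. Second, Proposition~\ref{prop:span} shows that heterogeneity has a cost even with free communication. Third, by Proposition~\ref{prop:valley}, the term $NL_1^2R^2$ is necessary for this clipping rule up to a logarithm.

\section{Stochastic Setting}\label{sec:sto}

Theorems~3 and~4 of~\cite{jiang} concern the same update with stochastic gradients and other step sizes, started at $k=1$. They involve upper bounds $\sigma,\delta>0$ on the gradient noise and dissimilarity. We need only the following features of these statements.

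Their Theorem~3 promises $\frac1K\sum_{k=1}^K\mathbb{E}[F(\bar x_k)-F^*]\le\epsilon$ for convex losses and small $L_1$. As $L_1,\sigma,\delta\to0$, its threshold for $K$ tends to $2\max\{3R^2/\epsilon,64R^4/\epsilon^2\}$, where now $R=\|\bar x_1-x^*\|$. Their Theorem~4 uses steps $\alpha_k\le1/L_0^2$ and promises $\min_{k\le K}\mathbb{E}\|\nabla F(\bar x_k)\|\le\epsilon$. Its threshold tends to $4(F(\bar x_1)-F^*)^2/\epsilon^4$. Neither limit involves $L_0$, which leads to counterexamples.

\begin{proposition}[Counterexample, stochastic]\label{prop:sto}
Theorems~3 and~4 of~\cite{jiang} are false as stated, even for identical agents with exact gradients.
\end{proposition}

\noindent\textbf{Limitations.}
We do not repair the stochastic theorems, or the nonconvex theorem for heterogeneous losses; see~\cite{luo,bo} for other algorithms in those settings. Our cap requires an upper bound $\zeta$, and the constants are not optimized. The proof of Theorem~\ref{thm:main} is unchanged if the gradients at $\bar x_k$ are dropped from $G_k$, but the agents must still agree on one scalar maximum per iteration.

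\section{Conclusion and Impact Statement}

The centralized complexity of clipped gradient descent does not carry over to DGD with heterogeneous $(L_0,L_1)$-smooth losses. With lazy mixing and an accuracy-dependent cap, the method attains the classical DGD rate with $L_0$ replaced by $L$, plus a term independent of $\epsilon$. Work that relies on the theorems of~\cite{jiang} should be rechecked. In the deterministic convex case it can use Corollary~\ref{cor} instead.

\appendix
\section{Technical Appendices and Supplementary Material}

The proofs below rely on no result from the literature. The corrected bound needs only Sections~\ref{pf:basic} and~\ref{pf:small}--\ref{pf:main}.

\subsection{Additional analysis in Section~\ref{sec:det}}

\subsubsection{Proof of Theorem~\ref{thm:false}}
\begin{proof}
Both gradients are $1$-Lipschitz, and $\Pi$ has eigenvalues $1$ and $1/3$, so the assumptions hold. Also $F(x)=x^2/4$ and $F^*=0$. At $(4,4)$ we have $G_k=8$, and at $(0,6)$ we have $G_k=7$. In both cases $\alpha_k=\min\{1/2,4/G_k\}=1/2$. The iteration is
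\[
(4,4)\mapsto(4,4)-\tfrac12(8,-4)=(0,6),\qquad
(0,6)\mapsto(2,4)-\tfrac12(4,-4)=(0,6).
\]
Thus $\bar x_0=4$ and $\bar x_k=3$ for all $k\ge1$.

If Eq.~\ref{eq:claim2} is read as requiring losses that are not convex, add to both losses the term $1-\cos t$ in a new coordinate $t$, started at $0$. The assumptions still hold, and $t$ never moves.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:span}}
\begin{proof}
Write $x[1],\dots,x[d]$ for the coordinates. Set $x[0]:=r:=d^{-1/2}$ and $t_j(x):=(x[j]-x[j-1])/4$ for $1\le j\le d$. The four losses are
\[
\sum_{j\text{ odd}}e^{t_j},\qquad\sum_{j\text{ odd}}e^{-t_j},\qquad
\sum_{j\text{ even}}e^{t_j},\qquad\sum_{j\text{ even}}e^{-t_j}.
\]
Within each loss the vectors $\nabla t_j$ are orthogonal and have norm at most $1/2$. For $\|y-x\|\le1$ we have $|e^{\pm(t_j(y)-t_j(x))}-1|\le\|y-x\|$, and so $\|\nabla f^i(y)-\nabla f^i(x)\|\le\|\nabla f^i(x)\|\,\|y-x\|$. Assumption~\ref{as:smooth} thus holds with $L_1=1$ and any $L_0>0$.

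Here $F=\frac12\sum_j\cosh t_j$ and $x^*=(r,\dots,r)$. Starting at $0$ gives $R=1$ and $\frac1{64d}\le F_0\le\frac1{32d}$. With $L_0=\epsilon=1/(128d^2)$, the threshold in Eq.~\ref{eq:claim} is at most $10\ln(4d)$.

Say that $x$ \emph{alternates} on $[a,b]$ if $x[j+1]=-x[j]$ for $a\le j<b$. This is a linear condition. It implies that $t_j(x)$, for $a<j\le b$, depends only on the parity of $j$. Hence all four gradients at $x$ alternate on $[a+1,b-1]$. By induction, every point held after $k$ rounds alternates on $[k+1,d-k]$.

If $k<d/2$, this window contains two indices, so $x[m]\le0$ for some $m$. Then $\sum_{j\le m}t_j\le-r/4$, and Cauchy--Schwarz gives
\[
F(x)-F^*\ge\frac14\sum_jt_j^2\ge\frac{r^2}{64d}=2\epsilon.\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:valley}}
\begin{proof}
Take $R\ge2$ so large that $s:=2T/R\le1/4$. On $\mathbb{R}^2$ let
\[
f^1(p,q)=\cosh(sp+q/4)-1,\qquad f^2(p,q)=\cosh(sp-q/4)-1,\qquad f^i=0\ \ (i>2).
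\]
All losses are minimized at $0$. They are $(1,1)$-smooth, because $\|(s,\pm1/4)\|\le1/2$ and
$|\sinh(t+\tau)-\sinh t|\le(e^{|\tau|}-1)\cosh t\le2|\tau|(1+|\sinh t|)$ for $|\tau|\le1$.

We have $F=\frac2N(\cosh(sp)\cosh(q/4)-1)$. Start at $(R,0)$ and put $\epsilon=\frac2N(\cosh T-1)\ge R^2-2/N\ge R^2/2$. Then $F_0/\epsilon=2(\cosh T+1)\le e^{T+1}$, which gives the stated bound on the threshold.

Accuracy $\epsilon$ requires $|p|\le R/2$. Mixing preserves the mean, $|\partial_pf^i|\le4s\|\nabla f^i\|$, and $\alpha_k\|\nabla f^i(x_k^i)\|\le1/3$. So the first coordinate of $\bar x_k$ moves by at most $8s/(3N)$ per step. At least $3NR/(16s)=3NR^2/(32T)$ steps are needed.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:basic}}\label{pf:basic}
\begin{proof}
Integrating the smoothness condition along the segment from $x$ to $y$ gives Eq.~\ref{eq:descent}. Write $\ell=\ell(x)$. For (a), take $y=x-\nabla h(x)/\ell$, which is within $1/L_1$ of $x$, and use $h(y)\ge0$. For (b), divide
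\[
\ell^2-2L\ell\le(\ell-L)^2=L_1^2\|\nabla h(x)\|^2\le2L_1^2\ell\,h(x)
\]
by $\ell$. For (c), Young's inequality and (a) give $\langle\nabla h(x),y-x\rangle\le h(x)+\frac\ell2\|y-x\|^2$. Hence $h(y)\le2h(x)+\ell\|y-x\|^2$. Now apply (b) and $L_1\|y-x\|\le1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:same}}
\begin{proof}
All agents hold the same point $x_k$, and $x_{k+1}=x_k-\alpha_k\nabla F(x_k)$. Put $\Delta_k=F(x_k)-F^*$ and $g_k=\|\nabla F(x_k)\|$. Since $\alpha_k(L_0+L_1g_k)\le1$, Eq.~\ref{eq:descent} gives
\begin{equation}\label{eq:gd}
\Delta_k-\Delta_{k+1}\ge\frac{\alpha_kg_k^2}2=\min\Big\{\frac{g_k^2}{4L_0},\frac{g_k}{6L_1}\Big\}.
\end{equation}
If $g_k>\epsilon$ for all $k\le K$, summing gives $K+1<\max\{4L_0F_0/\epsilon^2,6L_1F_0/\epsilon\}$. This proves Eq.~\ref{eq:claim2}.

Let $F$ be convex. By the classical argument (used also in~\cite[Lemma~C.17]{lk}), Eq.~\ref{eq:gd} yields
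\[
\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2\le-2\alpha_k\Delta_k+\alpha_k^2g_k^2\le0 .
\]
Thus $\Delta_k\le g_kR$. Suppose $\Delta_K>\epsilon$. By Eq.~\ref{eq:gd}, $\Delta_k$ is nonincreasing, and each step before $K$ either raises $1/\Delta_k$ by at least $1/(4L_0R^2)$ or lowers $\ln\Delta_k$ by at least $1/(6L_1R)$. Counting both kinds of step gives $K<4L_0R^2/\epsilon+6L_1R\ln(F_0/\epsilon)$. This proves Eq.~\ref{eq:claim}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:small}}\label{pf:small}

We first record three facts that serve both lemmas.

\emph{Mixing.} By Assumption~\ref{as:mix} and $\Pi\succeq0$, every $\by$ satisfies $\|B\by\|\le\|\by\|_B\le\|\by\|$ and $\gamma\|\by-\bar\by\|^2\le\|\by\|_B^2$.

\emph{Displacement.} Put $\beta:=\eta\sqrt N\zeta/\gamma$. From $B\bw=-\eta\bg^*$ we get $\|\bw\|\le\beta$ and $\|\bw\|_B^2\le\eta\|\bg^*\|\|\bw\|\le\gamma\beta^2$. Eq.~\ref{eq:eta} and $\sqrt NL_1\zeta\le L$ give
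\begin{equation}\label{eq:small}
\eta L\le\gamma/100,\qquad L_1\beta\le1/100,\qquad L\beta^2\le N\epsilon/10^4 .
\end{equation}

\emph{Curvature.} Put $\ell^i(x):=L+L_1\|\nabla h^i(x)\|$. Since $\|\nabla f^i(x^*)\|\le\sqrt N\zeta$,
\begin{equation}\label{eq:ell}
L_0+L_1\|\nabla f^i(x)\|\le\ell^i(x)\le2L+L_1\|\nabla f^i(x)\| .
\end{equation}
By the left inequality, $h^i$ is $(L,L_1)$-smooth, so all of Lemma~\ref{lem:basic} applies to it. The right inequality and Lemma~\ref{lem:basic}(a) give
\begin{equation}\label{eq:step}
\alpha_k\ell^i(x^i_k)\le2\eta L+\tfrac13\le\tfrac38,\qquad
\|\alpha_k\nabla H(\bx_k)\|^2\le\tfrac34\alpha_kH(\bx_k).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
As $\bx_k-\bar\bx_k=(\by_k-\bar\by_k)+\bw$, we have
\[
\|\bx_k-\bar\bx_k\|^2\le2E_k/\gamma+2\beta^2\le1/L_1^2 .
\]
Lemma~\ref{lem:basic}(c), applied to each block, gives $H(\bar\bx_k)\le4H(\bx_k)+4LE_k/\gamma+4L\beta^2$. So $M:=\max\{H(\bx_k),H(\bar\bx_k)\}$ satisfies
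\begin{equation}\label{eq:M}
\alpha_kM\le3E_k+4\eta L\beta^2 .
\end{equation}
By Eq.~\ref{eq:ell} and Lemma~\ref{lem:basic}(b), $L_1G_k\le2L+2L_1^2M$. Hence
\[
\alpha_kL_1G_k\le2\eta L+6L_1^2E_k+8\eta L(L_1\beta)^2\le0.02+0.3+10^{-5}<\tfrac13 .
\]
Clipping is therefore inactive, and $\alpha_k=\eta$. Dividing Eq.~\ref{eq:M} by $N\eta$ and using Eq.~\ref{eq:small} gives the bound on $F(\bar x_k)-F^*=H(\bar\bx_k)/N$.

Let $\Psi(\bx):=\eta H(\bx)+\frac12\|\bx-\bu\|_B^2$. Since $\theta_k=0$, Eq.~\ref{eq:update} reads $\bx_{k+1}=\bx_k-\bv$ with $\bv=\nabla\Psi(\bx_k)=B\by_k+\eta\nabla H(\bx_k)$. By Eq.~\ref{eq:step}, $\|\bv\|\le2\sqrt{E_k}\le1/L_1$. So Eq.~\ref{eq:descent} applies to each block, and
\[
\Psi(\bx_{k+1})\le\Psi(\bx_k)-\|\bv\|^2+\tfrac12\big(\tfrac38+1\big)\|\bv\|^2\le\Psi(\bx_k).
\]
Finally, $\alpha_{k+1}\le\eta$ and $H\ge0$ give $E_{k+1}\le2\Psi(\bx_{k+1})\le2\Psi(\bx_k)=E_k$.
\end{proof}

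\subsubsection{Proof of Lemma~\ref{lem:large}}
\begin{proof}
Drop the index $k$ and put $\bz=\by+\theta\bw$. By Eq.~\ref{eq:update},
\[
\|\by_{k+1}\|^2-\|\by\|^2=-2\langle\by,B\bz\rangle-2\alpha\langle\nabla H(\bx),\by\rangle+\|B\bz+\alpha\nabla H(\bx)\|^2 .
\]
The three terms satisfy
\begin{align*}
-2\langle\by,B\bz\rangle&=-\|\by\|_B^2-\|\bz\|_B^2+\theta^2\|\bw\|_B^2,\\
-2\alpha\langle\nabla H(\bx),\by\rangle&\le-2\alpha H(\bx)+2\alpha H(\bu)\le-2\alpha H(\bx)+\eta L\beta^2,\\
\|B\bz+\alpha\nabla H(\bx)\|^2&\le\tfrac74\|B\bz\|^2+\tfrac73\|\alpha\nabla H(\bx)\|^2\le\tfrac74\|\bz\|_B^2+\tfrac74\alpha H(\bx).
\end{align*}
The second line uses convexity and then Eq.~\ref{eq:descent} at $x^*$, where $h^i$ and $\nabla h^i$ vanish. The third uses Young's inequality and Eq.~\ref{eq:step}. Add the three lines and use $\|\bz\|_B^2\le\frac65\|\by\|_B^2+6\theta^2\|\bw\|_B^2$ to obtain
\[
\|\by_{k+1}\|^2-\|\by\|^2\le-\tfrac1{10}E+6\theta^2\gamma\beta^2+\eta L\beta^2 .
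\]
If $\theta>0$, Lemma~\ref{lem:small} forces $\gamma<20L_1^2E$. So in all cases $\theta^2\gamma\beta^2\le20(L_1\beta)^2E\le E/500$. Also, by Eq.~\ref{eq:small},
\[
\eta L\beta^2\le\min\Big\{\frac{N\eta\epsilon}{10^4},\frac{\gamma}{10^6L_1^2}\Big\}\le\frac{\omega}{1000}\le\frac E{1000}.
\]
The total is at most $(-0.1+0.012+0.001)E\le-\omega/12$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
We first check that $\beta\le\sqrt N\hat R/100$. If $\hat R>1/L_1$, this follows from $L_1\beta\le1/100$. Otherwise $\|\bar x_0-x^*\|\le\hat R\le1/L_1$, and Eq.~\ref{eq:descent} for the $h^i$ at $x^*$ gives $\epsilon\le F_0\le L\hat R^2/2$. It then follows from $L\beta^2\le N\epsilon/10^4$.

Hence $\|\by_0\|\le1.01\sqrt N\hat R$, and the hypothesis on $K$ gives $K\ge13N\hat R^2/\omega\ge12\|\by_0\|^2/\omega$. If $E_k>\omega$ for all $k\le K$, Lemma~\ref{lem:large} would make $\|\by_{K+1}\|^2$ negative. So $E_k\le\omega$ for some $k\le K$. By Lemma~\ref{lem:small} and induction, $E_K\le\omega$, and
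\[
F(\bar x_K)-F^*\le\frac{3\omega}{N\eta}+\frac\epsilon4\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Additional analysis in Section~\ref{sec:sto}}

\subsubsection{Proof of Proposition~\ref{prop:sto}}
\begin{proof}
Give every agent the loss $150x^2$, exact gradients and the same start. Let $L_0=300$ and $\epsilon=1$. The assumptions hold with arbitrarily small positive $L_1,\sigma,\delta$.

For Theorem~3 of~\cite{jiang}, start at $1$. The threshold tends to $128$, so $K=129$ is admissible for small $L_1,\sigma,\delta$. The first iterate alone contributes $150/129>\epsilon$ to the average gap.

For Theorem~4 of~\cite{jiang}, start at $1/\sqrt{150}$, where the gap is $1$. The threshold tends to $4$, so $K=5$ is admissible. Each step multiplies the iterate by $1-300\alpha_k\ge299/300$. The first five gradient norms are therefore at least $(299/300)^4\sqrt{600}>24>\epsilon$. The extra coordinate from the proof of Theorem~\ref{thm:false} makes the loss nonconvex without changing these values.
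\end{proof}

\end{document}
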